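# An Arcsine Law for Joint Frequency Oracles across Many Services with a Bounded Shared Secret under Pure Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu, Ding, Wang and Zhou answer queries on the join of $K$ services under user-level local differential privacy. Their clients perturb independently, and the squared error carries a factor $(K/\epsilon)^{2K}$. We study how far this can be improved if each user's clients share a data-independent secret seed of at most $L$ bits.

We consider joint point queries over $n$ users, with pure privacy $\epsilon\le1$, an even domain size $m$ per service, and no adaptivity across users. Put $L^*=K(1-1/m)$, and suppose that $L/L^*\to\theta$, $n\epsilon^2\to\infty$ and $\log n=o(K)$. For $0<\theta\le1$, we prove that the optimal normalized mean squared error is
$$(n\epsilon^2)^{-\frac2\pi\arcsin\frac{\theta}{2-\theta}+o(1)}.$$
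For $\theta>1$ it is $\Theta(1/(n\epsilon^2))$, as for a single service. Thus the threshold for binary attributes is half a secret bit per service. The upper bound uses at most one bit from each client, while the lower bound lets a user's clients interact publicly. Our main tool is an inequality between nonnegative tensor rank and Fourier degree, which holds on every finite product space and is tight up to a factor of two.

## 1. INTRODUCTION

A person's data is often spread over several services, each with its own client. Xu et al. [17] formalized *user-level local differential privacy* (uLDP) for this setting: all reports of one user, taken together, must be $\epsilon$-locally private. Their mechanism HIO-JOIN gives each client a budget of $\epsilon/K$. Apart from logarithmic factors, its mean squared error (MSE) for a joint count is $O(n(K/\epsilon)^{2K})$ [17, Lemma 5]. A single service achieves $O(n/\epsilon^2)$ [16].

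For independent perturbation, a loss governed by the product of the budgets is known to be inherent [1]. Independence, however, is a design choice, made in [17] to keep coordination small. The definition of uLDP does not require it. In this paper, we measure coordination in secret bits and determine what they buy.

**Example 1.1** (Two services)**.** A profile client holds a sign $x_1$, a payment client holds a sign $x_2$, and the analyst wants the average of $x_1x_2$. Independent randomized response gives an unbiased estimate with second moment $\coth^4(\epsilon/4)$, about $278$ at $\epsilon=1$.

Now suppose that at sign-up the device stores two secret uniform signs $s_1,s_2$ that agree with probability $e^\epsilon/(1+e^\epsilon)$. Client $j$ sends $s_jx_j$. The pair of reports is still $\epsilon$-uLDP, and neither client sees the other's data. The second moment falls to $\coth^2(\epsilon/2)\approx4.7$.

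This masking is classical [5, 8], and it extends to $K$ services with $K$ secret bits. Shorter seeds raise two difficulties.

**Challenge I (too few masks).** With $L<K$ bits, not every client can receive its own mask. Since collection precedes the query, the reports must still serve all $m^K$ point queries.

**Challenge II (arbitrary uses of the seed).** A seed could select any of $2^L$ joint strategies, none of which need be private alone. A lower bound must cover all such mixtures. Losing a constant factor in $L$ would change the exponent of $n$.

### Contributions and Solution Overview

Let $M=n\epsilon^2$ and $L^*=K(1-1/m)$. Define
$$\omega(\mu)=\frac2\pi\arcsin\frac{\mu}{2L^*-\mu}\quad(0\le\mu\le L^*),\qquad \omega(\mu)=1\quad(\mu\ge L^*).\tag{1}$$
Theorem 8 bounds the optimal normalized error of joint point queries, for pure privacy with $\epsilon\le1$ and no adaptivity across users. Take $m$ even, $L$ proportional to $K$, $M\to\infty$ and $\log n=o(K)$. The bounds then meet at $M^{-\omega(L)+o(1)}$. The exponent drops steeply below the threshold:

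| $L/L^*$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 | $\ge1$ |
|---|---|---|---|---|---|---|
| $\omega(L)$ | 0.091 | 0.216 | 0.410 | 0.610 | 0.873 | 1 |

The proof has three components.

• *Sample-hash-mask.* Public coins choose a set of services, whose clients jointly reveal one noisy parity. A linear program chooses the distribution of the set's size.

• *Nonnegative rank limits degree.* Suppose $f$ is a sum of $N$ nonnegative product functions, and let $W_l(f)$ be its Fourier weight at degree $l$. We prove that $\sum_l2^lW_l(f)\le N\|f\|_\infty^2$. As a result, for even $m$, sample-hash-mask with $\lceil\log_2n\rceil$ extra seed bits matches the error of every protocol in our model, up to an absolute constant.

• *The exponent.* We evaluate the linear program using the three-lines theorem and an explicit dual solution, following a strategy from population recovery [12, 14].

We know of no earlier trade-off between secret length and error for joint collection.

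**Organization.** Section 2 gives the model. Sections 3–5 develop the three components. Section 6 treats range predicates and one-to-many joins, and discusses the assumptions. Section 7 reviews related work.

## 2. PRELIMINARIES

### 2.1 Data Model and Analysis Task

The joined table $T$ has a row $x^u\in[m]^K$ for each user $u\in[n]$, where $m\ge2$. Client $j$ of user $u$ sees only $x_j^u$. After collection, the analyst receives a query $v\in[m]^K$ and computes an estimate $\bar{\mathbf P}^v$ of $\mathbf P^v(T)=|\{u:x^u=v\}|$. The *error* of a protocol is its worst-case normalized MSE,
$$\max_{T,v}\ \mathbf E\big(\bar{\mathbf P}^v-\mathbf P^v(T)\big)^2/n^2 .$$
Throughout, $0<\epsilon\le1$ and $M=n\epsilon^2\ge2$. All alphabets are finite.

### 2.2 User-level Privacy with a Secret Seed

**Definition 1** ($L$-bit protocol)**.** For an integer $L\ge0$, an $L$-bit protocol runs as follows.

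1. Public coins $U$ are drawn independently of the data.
2. Given $U$, each user receives a seed, independently of the data and of other users. Its distribution may depend on $u$ and $U$ and need not be uniform, but it has at most $2^L$ values. Only that user's clients see the seed.
3. Each client sends messages based on its value, $U$, the seed, its private coins, and earlier messages of the same user's clients. The analyst sees the whole transcript $y^u$, called the user's *report*.

The protocol is $\epsilon$-uLDP if, for every user and every value of $U$, the report distribution satisfies $P(y\mid x)\le e^\epsilon P(y\mid x')$ for all $x,x',y$.

Let $\mathrm{Err}(L)$ be the infimum of the error over these protocols. HIO-JOIN has $L=0$.

Fix $U$, a seed $s$ and a transcript $y$. The transcript occurs exactly when each client's private coins are consistent with it, and these events are independent. Hence
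$$P(y\mid x)=\sum_s\Pr[s]\prod_{j=1}^KQ_{s,j,y}(x_j),\qquad Q_{s,j,y}\ge0,\tag{2}$$
with at most $2^L$ terms.

### 2.3 Degrees and a Linear Program

A real function on a finite product probability space has the orthogonal Efron–Stein decomposition $f=\sum_{S\subseteq[K]}f^{=S}$ [13, Chapter 8]. The part $f^{=S}$ depends only on the coordinates in $S$ and has mean zero in each of them. Write $W_l(f)=\sum_{|S|=l}\|f^{=S}\|_2^2$. On $[m]^K$ we use the uniform measure.

For independent uniform subsets $S,D\subseteq[K]$ of sizes $l,k$, define
$$\kappa_l(k)=\mathbf E\Big(-\frac1{m-1}\Big)^{|S\cap D|}.$$
These are the normalized Krawtchouk polynomials. Fixing either set leaves the value unchanged. We have $|\kappa_l(k)|\le1$, $\kappa_0(k)=\kappa_l(0)=1$, and $\kappa_l(1)=1-l/L^*$. Including each coordinate in $S$ independently gives
$$\mathbf E_{l\sim\mathrm{Bin}(K,\mu/K)}\,\kappa_l(k)=(1-\mu/L^*)^k .\tag{3}$$
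At $\mu=L^*$ the right side is $1_{\{k=0\}}$.

Let $A_kf(v)$ be the average of $f$ over the points at Hamming distance $k$ from $v$. Replacing one coordinate by a uniformly random different value multiplies a mean-zero function of that coordinate by $-1/(m-1)$, in expectation. Therefore
$$A_kf^{=S}=\kappa_{|S|}(k)f^{=S}.\tag{4}$$

For $c=(c_0,\dots,c_K)$, put $\hat c(l)=\sum_kc_k\kappa_l(k)$. For an integer $t\ge0$ and $\delta>0$, define
$$\Phi(t,\delta)=\min_a\Big\{\max_{0\le k\le K}\Big|1_{\{k=0\}}-\sum_la_l\kappa_l(k)\Big|+\delta\|a\|_1\Big\},\tag{5}$$
where $l$ ranges over $0,\dots,\min(t,K)$. Write the inner maximum as a maximum over $\|c\|_1\le1$ and apply linear programming duality. This gives
$$\Phi(t,\delta)=\max\big\{c_0:\ \|c\|_1\le1,\ \ |\hat c(l)|\le\delta\text{ for }0\le l\le\min(t,K)\big\}.\tag{6}$$
For $\delta\le1$, the vector $(\delta,0,\dots,0)$ is feasible, so $\delta\le\Phi(t,\delta)\le1$.

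## 3. JOINT FREQUENCY ORACLES WITH A SEED

### 3.1 Building Block: Masked Signs

Let $L\ge1$. Suppose that the clients in a public set $S$ of size $l\ge1$ hold signs $\sigma_j$. Let $S'$ consist of the first $\min(l,L)$ elements of $S$, and define $p_l$ by
$$\frac1{p_l}=1+\frac{2^{1+l-|S'|}}{e^\epsilon-1}\le\frac{3\cdot2^{\,l-|S'|}}{\epsilon}.\tag{7}$$

- With probability $1-p_l$, the seed is $\bot$. Each client in $S$ then sends a fair sign $y_j$ drawn from its private coins.
- Otherwise, the seed is uniform among the vectors $s\in\{\pm1\}^{S'}$ with product $+1$. Each client in $S$ sends $y_j=s_j\sigma_j$, where $s_j=1$ outside $S'$.

**Lemma 2.** The seed has at most $2^L$ values, the report is $\epsilon$-uLDP, and $\mathbf E\big[\prod_{j\in S}y_j\mid\sigma\big]=p_l\prod_{j\in S}\sigma_j$.

**Proof:** There are $2^{|S'|-1}+1\le2^L$ seeds. Whatever the signs are, each report has probability between $(1-p_l)2^{-l}$ and $(1-p_l)2^{-l}+p_l2^{1-|S'|}$. By (7), the ratio of these bounds is $e^\epsilon$. The product of the messages has mean zero on seed $\bot$ and equals $\prod_j\sigma_j$ otherwise. □

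### 3.2 Sample-Hash-Mask

Let $m$ be even and fix $a\ne0$. Independently for each user, the public coins choose:

1. a level $l$ with probability $|a_l|/\|a\|_1$;
2. a uniform set $S$ of $l$ services;
3. independent uniform balanced functions $h_j:[m]\to\{\pm1\}$, for $j\in S$.

The clients mask the signs $\sigma_j=h_j(x_j)$. If $l=0$, nothing is sent and we set $p_0=1$. To answer query $v$, the analyst sums over users the quantity
$$Z_v=\frac{\|a\|_1\,\mathrm{sign}(a_l)}{p_l}\prod_{j\in S}y_jh_j(v_j).$$

**Lemma 3.** For even $m$, $L\ge1$ and every integer $r\ge0$,
$$\mathrm{Err}(L)\le9\,\Phi\big(L+r,\ 2^rM^{-1/2}\big)^2 .$$

**Proof:** Take an optimal $a$ in (5), and let $\beta$ be the first term of the objective. If $a=0$, answering $0$ suffices.

For a balanced hash, $\mathbf E\,h_j(x_j)h_j(v_j)$ is $1$ if $x_j=v_j$ and $-1/(m-1)$ otherwise. By Lemma 2, a user at distance $k$ from $v$ has $\mathbf EZ_v=\sum_la_l\kappa_l(k)$. So the normalized bias is at most $\beta$.

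By (7), $|Z_v|\le3\cdot2^r\|a\|_1/\epsilon$. Users are independent, so the error is at most
$$\beta^2+9\cdot4^r\|a\|_1^2/M\le9\big(\beta+2^rM^{-1/2}\|a\|_1\big)^2.\qquad\square$$

**Remarks.** If $a$ is the law of $\mathrm{Bin}(K,1-1/m)$, then (3) makes the estimator unbiased. For $1\le L\le K$ this gives
$$\mathrm{Err}(L)\le9\cdot4^{K-L}/M.\tag{8}$$
So one secret bit already replaces $(K/\epsilon)^{2K}$ by $O(4^K/\epsilon^2)$.

## 4. LOWER BOUNDS FOR ALL PROTOCOLS

### 4.1 Nonnegative Rank Limits Degree

The mechanism above spends one seed bit per unit of degree. The next inequality shows that mixtures of the form (2) can do essentially no better.

**Theorem 4.** On any finite product probability space, let $f=\sum_{s=1}^Nf_s$, where each $f_s$ is a product of nonnegative functions of single coordinates. Then
$$\sum_{l\ge0}2^lW_l(f)\le N\|f\|_\infty^2 .$$

**Proof:** Let $\Gamma_j$ be the operator on functions of coordinate $j$ that fixes constants and multiplies mean-zero functions by $\sqrt2$. With $\Gamma=\bigotimes_j\Gamma_j$, the left side equals $\|\Gamma f\|_2^2$.

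*One coordinate.* Write a function $\psi$ as $\bar\psi+\phi$, where $\bar\psi=\mathbf E\psi$. For each point $x$, define the positive semidefinite quadratic form
$$B_{j,x}(\psi)=\Big(\bar\psi+\frac{\phi(x)}{\sqrt2}\Big)^2+\frac12\mathbf E\phi^2 .$$
Then $\mathbf E_xB_{j,x}(\psi)=\|\psi\|_2^2$. We claim that every $h$ with values in $[0,1]$ satisfies
$$\langle\Gamma_jh,\psi\rangle^2\le\mathbf E_x\big[h(x)B_{j,x}(\psi)\big].\tag{9}$$

Put $w=\mathbf Eh$ and $\eta=\mathbf E[h\phi]$. The left side of (9) is $(w\bar\psi+\sqrt2\eta)^2$. The right side is
$$w\bar\psi^2+\sqrt2\,\bar\psi\eta+\tfrac12\mathbf E[h\phi^2]+\tfrac w2\mathbf E\phi^2 .$$
If $w\in\{0,1\}$, then $\eta=0$ and (9) is immediate. Otherwise, Cauchy–Schwarz gives
$$\eta^2\le w\,\mathbf E[h\phi^2],\qquad \eta^2\le\mathrm{Var}(h)\,\mathbf E\phi^2\le w(1-w)\,\mathbf E\phi^2 .$$
The right side of (9) minus the left side is therefore at least
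$$w\bar\psi^2+\sqrt2\,\bar\psi\eta+\frac{\eta^2}{2w(1-w)}-(w\bar\psi+\sqrt2\eta)^2
=w(1-w)\Big(\bar\psi+\frac{(1-2w)\eta}{\sqrt2\,w(1-w)}\Big)^2\ge0 .$$

*Products.* Regard quadratic forms as symmetric operators, and set $B_x=\bigotimes_jB_{j,x_j}$. Then $B_x\succeq0$, and $\mathbf E_xB_x$ is the identity.

If $0\preceq X_j\preceq Y_j$ for all $j$, then $\bigotimes_jX_j\preceq\bigotimes_jY_j$. Hence (9) holds with $\Gamma$ and $B_x$, for every product $h$ of $[0,1]$-valued functions and every $\psi$ on the product space.

Each $f_s$ is $\|f_s\|_\infty$ times such a product. Also $\|f_s\|_\infty\le\|f\|_\infty$, by nonnegativity. Thus
$$\langle\Gamma f_s,\psi\rangle^2\le\|f\|_\infty\,\mathbf E_x\big[f_s(x)B_x(\psi)\big].$$

*Sums.* Cauchy–Schwarz over $s$ gives
$$\langle\Gamma f,\psi\rangle^2\le N\|f\|_\infty\,\mathbf E_x\big[f(x)B_x(\psi)\big]\le N\|f\|_\infty^2\|\psi\|_2^2 .$$
Taking $\psi=\Gamma f$ completes the proof. □

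**Remarks.** The indicator of even parity on $l$ uniform bits has $N=2^{l-1}$, and its left side is $(1+2^l)/4>N/2$. So the inequality is tight up to a factor of two, and the base $2$ cannot be increased.

### 4.2 From Degree to Error

**Lemma 5.** There is an absolute constant $\gamma_0>0$ such that, for all $m\ge2$ and $L\ge0$,
$$\mathrm{Err}(L)\ge\gamma_0\,\Phi\big(L+\lceil\log_2n\rceil,\ M^{-1/2}\big)^2 .$$

**Proof:** Put $t=L+\lceil\log_2n\rceil$ and $\delta=M^{-1/2}$. Fix a protocol with error $R$.

*Two populations.* Take an optimal $c$ in (6). Obtain $c'$ by subtracting $\hat c(0)=\sum_kc_k$ from the entry $c_1$. Then
$$c'_0=\Phi(t,\delta),\qquad\|c'\|_1\le2,\qquad\widehat{c'}(0)=0,\qquad|\widehat{c'}(l)|\le2\delta\ \ (l\le t).$$
The positive and negative parts of $c'/12$ have equal mass. Complete each to a probability distribution, $\pi^+$ or $\pi^-$, by adding mass at $k=1$. Then
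$$\pi^+-\pi^-=c'/12,\qquad\pi^-_0=0,\qquad\pi^+_0=\alpha:=\Phi(t,\delta)/12 .$$
In experiment $\pm$, draw $v$ uniformly. Each user independently draws $k\sim\pi^\pm$ and takes a uniform row at distance $k$ from $v$.

*The reports are close.* Fix a user and a value of $U$. Let $\bar P(y)$ be the average of $P(y\mid x)$ over $x$. For $\bar P(y)>0$, put $f_y=P(y\mid\cdot)/\bar P(y)$.

The function $f_y$ has mean $1$, and its maximum is at most $e^\epsilon$ times its minimum. So $e^{-1}\le f_y\le e$, and
$$\sum_{l\ge1}W_l(f_y)=\mathrm{Var}(f_y)\le(e^\epsilon-1)^2/4\le\epsilon^2 .$$
By (2) and Theorem 4,
$$\sum_{l>t}W_l(f_y)\le e^2\,2^{L-t-1}\le4/n .$$

Given $v$, the report has law $P_v^\pm(y)=\bar P(y)\sum_k\pi_k^\pm A_kf_y(v)$, which is at least $\bar P(y)/e$. Bounding relative entropy by $\chi^2$-divergence and using (4), we obtain
$$\mathbf E_v\,\mathrm{KL}(P_v^+\|P_v^-)\le\frac e{144}\sum_y\bar P(y)\sum_{l\ge1}\widehat{c'}(l)^2\,W_l(f_y)\le\frac e{144}\Big(4\delta^2\epsilon^2+\frac{16}n\Big)<\frac1{2n}.$$
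Given $(v,U)$, the reports are independent. So the two laws of $(v,U,y^1,\dots,y^n)$ have relative entropy below $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

*The answers are far apart.* Let $Z=\bar{\mathbf P}^v/n$. The true fraction of rows equal to $v$ is $0$ in experiment $-$. In experiment $+$, it has mean $\alpha$ and variance at most $\alpha/n$. Hence
$$\mathbf E_-Z^2+\mathbf E_+(Z-\alpha)^2\le3R+2\alpha/n .$$
Pointwise, $Z^2+(Z-\alpha)^2\ge\alpha^2/2$. The two laws overlap in mass at least $1/2$, so the left side is at least $\alpha^2/4$. If $n\alpha\ge16$, this gives $R\ge\alpha^2/24$.

If $n\alpha<16$, compare instead two fixed tables that differ in one row and have counts $0$ and $1$ for some query. By privacy, their output laws overlap in mass at least $1/e$. The same pointwise argument gives $R\ge1/(4en^2)\ge\alpha^2/(1024e)$. □

## 5. THE ARCSINE EXPONENT

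It remains to evaluate $\Phi$.

### 5.1 Bounding Every Dual Solution

**Lemma 6.** Let $t\ge1$, $0<\delta\le1$ and $0<\mu\le t-\sqrt{2t\ln(1/\delta)}$. Then $\Phi(t,\delta)\le2\delta^{\omega(\mu)}$.

**Proof:** We may assume $\mu\le L^*$, since $\omega$ is constant beyond $L^*$. Let $c$ be feasible in (6), and put $G(z)=\sum_kc_kz^k$. Then $|G|\le1$ on the closed unit disk.

For $0\le\mu'\le\mu$, the Chernoff bound gives
$$\Pr[\mathrm{Bin}(K,\mu'/K)>t]\le e^{-(t-\mu')^2/(2t)}\le\delta .$$
By (3), $G(1-\mu'/L^*)$ is the mean of $\hat c(l)$ under this binomial law. Hence $|G|\le2\delta$ on $[1-\mu/L^*,1]$.

Put $b=\mu/(2L^*-\mu)$ and
$$z(\xi)=\frac{\cos\xi-b}{\cos\xi+b}.$$
On the strip $0\le\mathrm{Re}\,\xi\le\pi/2$ we have $\mathrm{Re}\cos\xi\ge0$. So $z(\xi)$ is holomorphic there and $|z(\xi)|\le1$. On the line $\mathrm{Re}\,\xi=0$ we have $\cos\xi\ge1$, so $z(\xi)\in[1-\mu/L^*,1]$.

Apply Hadamard's three-lines theorem to $G(z(\xi))$ at $\xi=\arccos b$:
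$$|c_0|=|G(0)|\le(2\delta)^{1-\frac2\pi\arccos b}=(2\delta)^{\omega(\mu)}\le2\delta^{\omega(\mu)}.\qquad\square$$

### 5.2 A Matching Dual Solution

We build the solution from a random walk, whose eigenvalues are known exactly for every $K$.

**Lemma 7.** For $t\ge1$ and $0<\delta\le1$,
$$\Phi(t,\delta)\ge\frac{\delta^{\omega(t)}}{40\sqrt{1+\omega(t)\ln(1/\delta)}}.$$

**Proof:** If $t\ge L^*$, use $\Phi\ge\delta$. Otherwise put
$$b=\frac t{2L^*-t},\qquad\lambda=\frac1\pi\ln\frac1\delta,\qquad\Lambda=1+b\lambda\le1+\omega(t)\ln\frac1\delta .$$

*An analytic function.* Define $g$ by
$$g(\cos\xi)=\frac{\cosh(\lambda\xi)}{\cosh(\lambda\pi/2)},\qquad|\mathrm{Re}\,\xi|<\pi .$$
Cosine maps this strip onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $\xi$ with $-\xi$. The right side is even, so $g$ is well defined and holomorphic. It is real on $[0,\infty)$. The closed right half-plane corresponds to $|\mathrm{Re}\,\xi|\le\pi/2$. We need four estimates.

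(i) On the closed right half-plane, $|g|\le1$. This follows from $|\cosh w|\le\cosh(\mathrm{Re}\,w)$.

(ii) On the same set, $|g'|\le\lambda$. Indeed,
$$g'(\cos\xi)=-\frac{\lambda\sinh(\lambda\xi)}{\sin\xi\,\cosh(\lambda\pi/2)}$$
is holomorphic for $|\mathrm{Re}\,\xi|\le\pi/2$ and tends to $0$ as $|\mathrm{Im}\,\xi|\to\infty$. On the boundary lines, $|\sin\xi|\ge1$ and $|\sinh(\lambda\xi)|\le\cosh(\lambda\pi/2)$. The maximum principle gives the bound.

(iii) On $[1,\infty)$, $\xi$ is imaginary, so $g^2\le\cosh^{-2}(\lambda\pi/2)\le4\delta$.

(iv) On $[0,b]$,
$$g\ge\frac{\cosh(\lambda\arccos b)}{\cosh(\lambda\pi/2)}\ge e^{-\lambda\arcsin b}=\delta^{\omega(t)/2}.$$

Now let
$$F(z)=(1-z)^2\,g\Big(b\,\frac{1+z}{1-z}\Big)^2,\qquad F(1)=0 .$$
This function is holomorphic in the unit disk and continuous on its closure. Its Taylor coefficients $F_i$ are real.

By (i) and (ii), $|F|\le4$ and $|F'|\le4+4b\lambda=4\Lambda$. Parseval's identity gives $\sum_iF_i^2\le16$ and $\sum_ii^2F_i^2\le16\Lambda^2$. By Cauchy–Schwarz,
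$$\Big(\sum_i|F_i|\Big)^2\le\sum_iF_i^2\Big(1+\frac{i^2}{\Lambda^2}\Big)\cdot\sum_{i\ge0}\frac1{1+i^2/\Lambda^2}\le32\Big(1+\frac{\pi\Lambda}2\Big)\le100\Lambda .\tag{10}$$
In particular, the series converges to $F$ on the closed disk.

*The dual vector.* Let $q^{(i)}$ be the law of the distance from the start after $i$ steps of the random walk $A_1$. By symmetry, $A_1^i=\sum_kq^{(i)}_kA_k$. So (4) gives $\widehat{q^{(i)}}(l)=(1-l/L^*)^i$. Set
$$c=\frac1{10\sqrt\Lambda}\sum_{i\ge0}F_i\,q^{(i)} .$$
By (10), $\|c\|_1\le1$. Since $1-l/L^*\in[-1,1]$ for $0\le l\le K$,
$$\hat c(l)=\frac{F(1-l/L^*)}{10\sqrt\Lambda}\ge0 .$$

Write $z=1-l/L^*$. For $1\le l\le t$, we have $(1-z)^2\le1$ and $b(1+z)/(1-z)\ge1$. So (iii) gives $\hat c(l)\le\delta$. Also $\hat c(0)=0$, and therefore $c$ is feasible in (6).

For $l\ge L^*$, we have $z\in[-1,0]$, so (iv) gives $F(z)\ge\delta^{\omega(t)}$.

By (3), $c_0=\mathbf E\,\hat c(l)$ for $l\sim\mathrm{Bin}(K,L^*/K)$. A binomial variable whose mean exceeds $1$ is at least its mean with probability more than $1/4$ [9]. Here the mean is $L^*>t\ge1$. Hence $c_0\ge\delta^{\omega(t)}/(40\sqrt\Lambda)$. □

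### 5.3 The Trade-off

**Theorem 8.** Let $0<\epsilon\le1$ and $M=n\epsilon^2\ge2$. There is an absolute constant $\gamma>0$ such that the following hold for the protocols of Definition 1.

(a) For every $m\ge2$ and $L\ge0$, with $t=L+\lceil\log_2n\rceil$,
$$\mathrm{Err}(L)\ge\gamma\max\Big\{\frac1M,\ \frac{M^{-\omega(t)}}{1+\omega(t)\ln M}\Big\}.$$

(b) For even $m$ and $L\ge1$, with $\mu=\max\{0,L-\sqrt{L\ln M}\}$,
$$\mathrm{Err}(L)\le36\,M^{-\omega(\mu)} .$$
This is achieved in one round, with at most one bit from each client.

(c) Let $m$ be even. Suppose that $K\to\infty$, $L/L^*\to\theta>0$, $M\to\infty$ and $\log n=o(K)$. Then
$$\mathrm{Err}(L)=\begin{cases}M^{-\frac2\pi\arcsin\frac\theta{2-\theta}+o(1)},&\theta\le1,\\[2pt] \Theta(1/M),&\theta>1.\end{cases}$$

**Proof:** Take $\delta=M^{-1/2}$. Part (a) combines Lemma 5 with $\Phi\ge\delta$ and Lemma 7. Part (b) is trivial if $\mu=0$. Otherwise it combines Lemma 3, at $r=0$, with Lemma 6.

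In (c), both $t/L^*$ and $\mu/L^*$ tend to $\theta$, because $L^*\ge K/2$. The first case follows from the continuity of (1). In the second case, eventually $\omega(\mu)=1$. □

Outside the regime of (c), we still obtain the order of the logarithm of the error.

**Corollary 9.** Let $m$ be even, $L\ge1$, $n\ge4$ and $n^{-1/4}\le\epsilon\le1$. Put
$$X=\min\Big\{1,\frac{L+\ln n}K\Big\}\ln n .$$
For an absolute constant $C$, we have $C^{-1}e^{-CX}\le\mathrm{Err}(L)\le Ce^{-X/C}$.

**Proof:** From (1),
$$\tfrac1\pi\min(1,\mu/L^*)\le\omega(\mu)\le\min(1,\mu/L^*).$$
Also $K/2\le L^*\le K$ and $\sqrt n\le M\le n$. The lower bound now follows from Theorem 8(a).

For the upper bound, use Lemma 3 with $r=\lfloor\frac14\log_2M\rfloor$. Then $t=L+r\ge\max(L,\frac14\ln M)$ and $2^rM^{-1/2}\le\delta':=M^{-1/32}$. Since $2t\ln(1/\delta')\le t^2/4$, Lemma 6 applies to $\delta'$ with $\mu=t/2$. As $\Phi$ is nondecreasing in its second argument,
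$$\mathrm{Err}(L)\le36M^{-\omega(t/2)/16}\le36e^{-\Omega(X)}.\qquad\square$$

For example, fix $\epsilon$ and a sufficiently small constant target error. For even $m$ and $1\le L\le K$, the number of users needed is $\exp\big(\Theta(\min\{\sqrt K,K/L\})\big)$.

## 6. EXTENSIONS AND DISCUSSION

### 6.1 Range Predicates and One-to-Many Joins

A $K$-bit seed also improves the other join queries of [17]. Suppose that a user has at most $\tau_j$ tuples in service $j$. Each tuple domain has a hierarchy of $H$ layers, and each layer partitions the domain into nodes. A predicate is a conjunction of sets $\mathsf C_j$, each a disjoint union of at most $I$ nodes.

**Lemma 10.** There is a query-independent, $\epsilon$-uLDP protocol with a $K$-bit seed and one bit per client that answers each such COUNT query on the join without bias, with
$$\mathrm{MSE}\le\frac{9n}{\epsilon^2}\,(HI)^K\prod_j\tau_j^2 .$$

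**Proof:** Independently for each user and service, public coins choose a uniform layer and independent fair signs $h$ for its nodes. The client places its tuples in $\tau_j$ slots and privately samples a uniform slot. Its sign $\sigma_j$ is the value of $h$ at the node containing that tuple, or a private fair sign if the slot is empty. The clients mask these signs with $S=[K]$. The probability bounds in the proof of Lemma 2 hold for all signs, so privacy also covers the numbers of tuples.

Let $\varphi_j$ be $\tau_jH$ times the sum of $h$ over the nodes of $\mathsf C_j$ on the chosen layer. Then $\mathbf E[\sigma_j\varphi_j]$ is the number of the client's tuples in $\mathsf C_j$, and $\mathbf E\varphi_j^2\le\tau_j^2HI$.

By independence across services, $p_K^{-1}\prod_jy_j\varphi_j$ is unbiased for the user's contribution. By (7), its second moment is at most $9\epsilon^{-2}\prod_j(\tau_j^2HI)$. Summing over users proves the bound. □

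In [17], each service has $d$ attributes, of which $d_q$ are queried, and $HI=O(\log^{d+d_q}m)$. Lemma 10 therefore replaces the factor $(K/\epsilon)^{2K}$ in their Lemma 5 by $O(\epsilon^{-2})$. For their two-service one-to-many counts, it replaces $\epsilon^{-4}$ by $\epsilon^{-2}$. Theorem 8(a) also constrains every scheme in our model whose query class includes the joint point queries.

### 6.2 Scope of the Results

**Secrecy.** The seed must stay hidden from the analyst and from every service's server. Independent perturbation does not need this assumption.

**Many services.** The exact exponent requires $\log n=o(K)$. For fixed $K$ and $\epsilon$, even independent perturbation has error $O(1/n)$ as $n\to\infty$.

**A cap on every user.** The threshold concerns maximum seed length. If only the average is bounded, one can give $K$ bits to a random $L/K$ fraction of users and rescale their estimates. This has error $O(K/(LM))$.

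**Odd domains.** The lower bounds hold for all $m$. For odd $m$, padding gives the upper bounds with $m+1$ in place of $m$, which leaves a small gap.

**Other models.** We prove no lower bound for approximate or computational privacy, or for protocols that adapt to other users' reports.

## 7. RELATED WORK

**Joint analysis under LDP.** The setting is due to Xu et al. [17]. Amorino and Gloter [1] prove minimax rates with effective sample size $n\prod_j\epsilon_j^2$ when components pass through separate private channels. Their model has no shared secret, and Example 1.1 shows that this dependence fails once one is allowed. Local hashing is standard [16]. The testing argument in Lemma 5 is in the tradition of [6, 7], with Theorem 4 as its new ingredient.

**Shared secrets.** Masks with a prescribed parity go back to Chaum [5] and appear in private simultaneous messages [8]. Ball et al. [2] study the complexity of symmetric functions in the latter model. Zhao and Sun [18] show that securely summing $K$ bits needs $K-1$ key bits. Such results concern computing a specified function correctly. Here each report is noisy, the query arrives later, and accuracy comes from averaging over users.

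**Population recovery.** The closest technical work is that of Moitra and Saks [12] and of Polyanskiy, Suresh and Wu [14]. We borrow their strategy of a bias–variance linear program whose dual is analyzed in the complex plane. The three-lines argument and the damping factor $(1-z)^2$ follow [14].

When each bit is revealed with probability $\rho<1/2$, the MSE exponent in [14] is $\rho/(1-\rho)$. For $m=2$ and $L=\rho K$, ours is $\frac2\pi\arcsin\frac\rho{1-\rho}$, which is strictly smaller. A reduction to erasures at rate $1-\rho$ would therefore not give the right answer.

**Approximation and extrapolation.** For $m=2$, program (5) trades degree, weight and error for polynomials approximating AND. The bounds of [3, 15] determine the logarithm of the weight up to constant or logarithmic factors, whereas our exponent needs its leading constant. The arcsine itself is classical, being the harmonic measure of a slit. Brown and Grabovsky [4] obtain an exponent of the same form for extrapolating completely monotone functions. The step in (10) is Hardy's proof of Carlson's inequality.

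**Fourier tails.** Spectral bounds are known for small-depth circuits [11] and product tests [10]. We have not found Theorem 4 in the literature. Its exact base $2$, valid for every alphabet, is what locates the threshold at $L^*$.

## 8. CONCLUSION

We determined the error exponent of joint frequency oracles as a function of the secret shared by a user's clients. The result holds for even domains, pure privacy with $\epsilon\le1$, no adaptivity across users, and $\log n=o(K)$. The single-service rate returns just above $K(1-1/m)$ secret bits. Below that threshold the exponent follows an arcsine law, which neither longer messages nor public interaction among a user's clients can improve.

## 9. REFERENCES

[1] C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.

[2] M. Ball, P. Crawford-Kahrl, V. Podolskii, and M. Prior. On the complexity of symmetric Boolean functions in multiparty private simultaneous messages. arXiv:2610.21216, 2026.

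[3] A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. In *RANDOM*, 2019.

[4] H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

[5] D. Chaum. The dining cryptographers problem: Unconditional sender and recipient untraceability. *J. Cryptology*, 1(1), 1988.

[6] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.

[7] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[8] U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *STOC*, 1994.

[9] S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 86, 2014.

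[10] C. H. Lee. Fourier bounds and pseudorandom generators for product tests. In *CCC*, 2019.

[11] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 40(3), 1993.

[12] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[15] R. A. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *COLT*, 2012.

[16] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security*, 2017.

[17] M. Xu, B. Ding, T. Wang, and J. Zhou. Collecting and analyzing data jointly from multiple services under local differential privacy. *PVLDB*, 2020.

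[18] Y. Zhao and H. Sun. Secure summation: Capacity region, groupwise key, and feasibility. *IEEE Trans. Information Theory*, 2024.
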